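# Empirical processes indexed by Lipschitz functions of a class: a criterion on the line and a counterexample in the plane

Claude

*Autonomous unpublished manuscript*

*For a countable class $F$ of real functions, $BL_1(\mathbf R)\circ F$ is a Donsker class if and only if each $\varphi\circ F$ is Donsker and the Giné–Zinn series, rearranged in decreasing order, converge uniformly over $F$. The criterion extends to Hölder balls of order $s\ge1$ on $\mathbf R^d$ when $s>d/2$. An example shows that it fails for $BL_1(\mathbf R^2)$, even if the members of $F$ have discrete laws that satisfy the Borisov–Durst condition uniformly.*

## 1. Introduction and results

For $A\subseteq\mathbf R^d$, let $BL_1(A)$ be the set of real functions on $A$ whose supremum norm and Lipschitz constant are at most 1. For $s\ge1$, let $[s]$ be the largest integer strictly smaller than $s$. We write $B^s(\mathbf R^d)$ for the set of functions whose partial derivatives of orders $0,\dots,[s]$ are bounded by 1, those of order $[s]$ being Hölder with exponent $s-[s]$ and constant 1. Thus $B^1=BL_1$.

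Let $X_i$ be the coordinates of $(\mathcal X,\mathcal A,P)^{\mathbf N}$, let $P_n$ be their empirical measure, and put $\nu_n=n^{1/2}(P_n-P)$. A class $G$ is *Donsker* if $\nu_n$ converges weakly in $l^\infty(G)$ to a tight limit. Given a countable class $F$ of measurable maps $\mathcal X\to\mathbf R^d$ and a class $\Phi$ of functions on $\mathbf R^d$, set
$$\Phi\circ F=\{\varphi\circ f:\varphi\in\Phi,\ f\in F\}.$$
Finally, put $Q_j=j+(-1,0]^d$ for $j\in\mathbf Z^d$, and let $q_1(f)\ge q_2(f)\ge\cdots$ be the decreasing rearrangement of the numbers $P(f\in Q_j)^{1/2}$.

Giné and Zinn [9] proved that, for a single real function $f$, the class $BL_1(\mathbf R)\circ f$ is Donsker exactly when
$$\sum_{m=1}^\infty q_m(f)<\infty.\tag{1}$$
We ask how far this can be improved by letting $f$ vary together with $\varphi$. On the line it is enough to examine one variable at a time.

**THEOREM 1.** *Let $\Phi=BL_1(\mathbf R)$, or more generally $\Phi=B^s(\mathbf R^d)$ with $s\ge1$ and $s>d/2$. Let $F$ be countable. Then $\Phi\circ F$ is Donsker if and only if*
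$$\varphi\circ F\ \text{ is Donsker for each }\varphi\in\Phi\tag{2}$$
*and*
$$\lim_{M\to\infty}\ \sup_{f\in F}\ \sum_{m>M}q_m(f)=0.\tag{3}$$

As recalled in [9], there is an obstruction in the plane even for a single $f$: the class $BL_1(\mathbf R^2)$ is not pregaussian for the uniform law on a square [15]. One might hope to recover Theorem 1 by strengthening (3) so as to exclude such laws. Our main example shows that there is a second obstruction, which persists for very thin discrete laws.

**THEOREM 2.** *There are a countable probability space and a countable class $F$ of maps from it into $\mathbf R^2$, each with finite range, such that*

(i) *$\varphi\circ F$ is Donsker for every $\varphi\in BL_1(\mathbf R^2)$, and $E\sup_{f}|\nu_n(\varphi\circ f)|$ is bounded uniformly in $n$ and $\varphi$;*

(ii) $\sum_{z\in\mathbf R^2}\sup_{f\in F}P(f=z)^{1/2}\le2$;

(iii) *$BL_1(\mathbf R^2)\circ F$ is not pregaussian, and $E\sup_{\varphi,f}|\nu_n(\varphi\circ f)|\to\infty$.*

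Property (ii) implies (3). By the Borisov–Durst theorem ([7], Section 7.3), it even makes the class of *all* functions bounded by 1 Donsker for each law $P\circ f^{-1}$. Since $\mathbf R^2$ embeds isometrically in higher dimensions, the criterion (2)–(3) is valid for $BL_1(\mathbf R^d)$ precisely when $d=1$. The example also lies at the exact threshold of smoothness: by Theorem 1, the same $F$ makes $B^s(\mathbf R^2)\circ F$ Donsker for every $s>1$.

On the line, the uniformity in (3) cannot be omitted, even when $F$ consists of linear forms.

**THEOREM 3.** *Let $P$ be a law on $\mathbf R^m$ with $\int\log^p(1+|x|)\,dP<\infty$ for some $p>1$. The class*
$$\mathcal R=\{\varphi(\langle\theta,\cdot\rangle):\varphi\in BL_1(\mathbf R),\ |\theta|=1\}$$
*is Donsker if and only if the forms $\langle\theta,\cdot\rangle$, $|\theta|=1$, satisfy (3). There is a law on $\mathbf R^2$, with moments of all orders in $(0,1)$, for which each of these forms satisfies (1) but $\mathcal R$ is not pregaussian.*

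When $F$ has one element, Theorem 1 reduces to the theorem of [9] and its extension to Hölder balls by Arcones [2] and van der Vaart [18]. The closest results known to us in which both variables move are the chain rules of Maurer [13] and of Chu and Raginsky [6], and Boedihardjo's bounds [4] for linear $F$. These are upper bounds, and they involve the complexity of $F$ itself. They also involve a further quantity: a mixed increment of $\Phi$ and $F$, the uniform entropy of $\Phi$ on a set containing the relevant values, a moment of order greater than 2, or a logarithmic factor. Theorem 1 is a characterization, and it does not require the members of $F$ to be integrable.

For Theorem 1 we apply (2) to functions with random signs, average the resulting majorizing measures, and then encode an arbitrary $\varphi$ by signs. Theorem 2 rests on a feature of the plane. Every wide band of frequencies can contribute equally to a suitably normalized empirical process, while a fixed Lipschitz function has appreciable energy in only a few bands.

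## 2. Proofs

We write $\|\cdot\|$ for the norm of $L_2(P)$ and $W$ for the isonormal process on that space. Let $\{\varepsilon_i\}$ be a Rademacher sequence independent of $\{X_i\}$, and put
$$S_n(g)=\sum_{i=1}^n\varepsilon_ig(X_i),\qquad R_n(G)=n^{-1/2}E\sup_{g\in G}|S_n(g)|,\qquad r(G)=\limsup_nR_n(G),$$
$$G(\delta)=\{g-g':g,g'\in G,\ \|g-g'\|\le\delta\}.$$
Each $\Phi$ above is separable for locally uniform convergence. We may therefore replace it by a countable dense subset when checking the Donsker property. The constants $c,C$ may change from line to line.

We use symmetrization, contraction and Sudakov's minoration [12] freely. We also need the following facts about a countable, uniformly bounded class $G$.

**(A)** $G$ is Donsker if and only if it is totally bounded in $L_2(P)$ and $r(G(\delta))\to0$ as $\delta\to0$. In that case $r(G)<\infty$ and $G$ is pregaussian, that is, $W$ has bounded uniformly continuous paths on $G$. See [19].

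**(B)** A pregaussian $G$ is Donsker if, for some $\tau$ and every $\varepsilon>0$,
$$\operatorname{pr}\Big\{\sup_{g\in G(\varepsilon^{1/2}n^{-1/4})}|S_n(g)|>\tau\varepsilon n^{1/2}\Big\}\to0.$$
This is Theorem 3.2 of [8], in the form used in [9].

**(C)** For a separably supported probability measure $\mu$ on $L_2(P)$, let $\rho_k(\mu,g)$ be the least radius of a closed ball about $g$ with measure at least $\exp(-2^k)$. By the majorizing measure theorem ([17], [12]), $G$ is pregaussian if and only if some $\mu$ satisfies
$$\lim_{K\to\infty}\sup_{g\in G}\sum_{k\ge K}2^{k/2}\rho_k(\mu,g)=0.$$
One can then take $\mu$ to be carried by $G$.

**(D)** Suppose $|g|\le b$ and $\|g\|\le\delta$ on $G$. Let $Z$ be either $\sup_G|S_n(g)|$ or $n^{1/2}\sup_G|\nu_n(g)|$. Talagrand's inequality, in the form of [5], gives
$$\log Ee^{\lambda Z}\le C_b(\lambda EZ+\lambda^2n\delta^2),\qquad0<\lambda\le1.$$
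In particular, if $G=G_1\cup\dots\cup G_N$, the choice $\lambda=(\log N/n\delta^2)^{1/2}$ yields
$$r(G)\le C_b\max_lr(G_l)+C_b\,\delta(\log N)^{1/2}.\tag{4}$$

**(E)** If $y_i:G\to\mathbf R$ and $z_i:G\to l_2$ satisfy $|y_i(g)-y_i(g')|\le|z_i(g)-z_i(g')|_2$, then
$$E\sup_G\sum_{i\le n}\varepsilon_iy_i(g)\le\sqrt2\,E\sup_G\sum_{i\le n}\sum_m\varepsilon_{im}z_{im}(g),$$
where the $\varepsilon_{im}$ are independent signs (Maurer [14]).

**LEMMA 1.** *Let $G$ and $H$ be countable and uniformly bounded, with $H$ Donsker. Let $a_m\ge0$ be summable. Suppose that there are maps $\kappa_m:G\to H$ such that, pointwise on $\mathcal X$,*
$$|g-g'|^2\le\sum_ma_m^2|\kappa_m(g)-\kappa_m(g')|^2,\qquad g,g'\in G.$$
*Then $G$ is Donsker.*

**PROOF.** Given $M$ and $\gamma>0$, partition $G$ into $G_1,\dots,G_N$ so that $\kappa_m(G_l)$ has diameter at most $\gamma$ for all $l$ and all $m\le M$. By (E), applied conditionally on the sample,
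$$r(G_l-G_l)\le\sqrt2\,r(H(\gamma))\sum_{m\le M}a_m+2\sqrt2\,r(H)\sum_{m>M}a_m.$$
Given $\varepsilon>0$, choose $M$ and $\gamma$ so that this is at most $\varepsilon$. By the central limit theorem each $G_l$ has diameter at most $2\varepsilon$. Hence $G$ is totally bounded.

The class $G(\delta)$ is the union of the $N^2$ classes $G(\delta)\cap(G_l-G_{l'})$. Subtracting a fixed member from such a class shows that it has $r\le2\varepsilon+\delta$. By (4), $\limsup_{\delta\to0}r(G(\delta))\le C\varepsilon$, and (A) applies. □

The next lemma is the main step toward Theorem 1. Let $J$ be countably infinite, and give the group $\Omega=\{-1,1\}^J$ its Haar probability measure $d\eta$.

**LEMMA 2.** *For $t$ in a countable set $T$, let $w_t:\mathcal X\to[0,1]$ and $j_t:\mathcal X\to J$ be measurable. Put*
$$h_{t,\eta}=\eta(j_t)\,w_t,\qquad H_\eta=\{h_{t,\eta}:t\in T\},\qquad\eta\in\Omega.$$
*Let $q_m(t)$ be the decreasing rearrangement of $P(j_t=j)^{1/2}$, $j\in J$. Suppose that $\sup_t\sum_{m>M}q_m(t)\to0$ and that every $H_\eta$ is Donsker. Then every countable subset of $\bigcup_\eta H_\eta$ is Donsker.*

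**PROOF.** Let $J_k(t)$, $k\ge0$, be nested sets consisting of the $2^k$ most probable values of $j_t$. Put $d_k(t)=P(j_t\notin J_k(t))^{1/2}$. Since $d_k(t)\le\sum_{l\ge k}2^{l/2}q_{2^l}(t)$, we have the Stechkin-type estimate
$$\sum_{k\ge K}2^{k/2}d_k(t)\le C\sum_{l\ge K}2^lq_{2^l}(t)\le C\sum_{m>2^{K-1}}q_m(t).\tag{5}$$
The right side tends to 0 uniformly in $t$.

*Step 1. Reduction to good signs.* By (C), each $H_\eta$ carries a majorizing measure $\mu_\eta$, which we describe by a probability vector on $T$. The condition in (C) is Borel in the pair formed by $\eta$ and this vector. By von Neumann's selection theorem, we may therefore take $\mu_\eta$ measurable in $\eta$. Set
$$b_k(t,\eta)=2^{k/2}\rho_k(\mu_\eta,h_{t,\eta}),\qquad e_n(\eta)=R_n\big(H_\eta(n^{-1/8})\big).$$
For each $\eta$, both $\sup_t\sum_{k\ge K}b_k(t,\eta)$ and $e_n(\eta)$ tend to 0. By Egorov's theorem they do so uniformly on a Borel set $\Omega_0$ of measure at least $0.99$. Choose $K_1<K_2<\cdots$ such that
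$$\sup_t\sum_{k\ge K_i}b_k(t,\eta)\le4^{-i}/10,\qquad\eta\in\Omega_0.$$

Fix $t$, and let $E_k$ denote conditional expectation on $\Omega$ given the signs indexed by $J_k(t)$. Put $\beta_k(t,\cdot)=E_k[b_k(t,\cdot)I_{\Omega_0}]$. Call $\eta$ *good for $t$* if
$$E_kI_{\Omega_0}(\eta)\ge0.9\ \text{ for all }k,\qquad\sum_{k\ge K_i}\beta_k(t,\eta)\le2^{-i}\ \text{ for all }i.\tag{6}$$
By Doob's inequality the first requirement fails on a set of measure at most $0.1$. By Markov's inequality the same is true of the second.

The good set thus has measure greater than $1/2$, so it meets each of its translates. Consequently every $\sigma\in\Omega$ is a product $\eta\eta'$ of two elements that are good for $t$, and then
$$h_{t,\sigma}=\tfrac12\big(|h_{t,\eta}+h_{t,\eta'}|-|h_{t,\eta}-h_{t,\eta'}|\big).$$
By Lemma 1 it now suffices to prove that any countable class $H$ of functions $h_{t,\eta}$, with $\eta$ good for $t$, is Donsker.

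*Step 2. $H$ is pregaussian.* Let $\mu=\int\mu_\eta\,d\eta$. Fix $h=h_{t,\eta}\in H$, and let $A_k$ be the set of $\eta'$ that agree with $\eta$ on $J_k(t)$. This set has measure $2^{-2^k}$, and $\|h_{t,\eta'}-h\|\le2d_k(t)$ on it.

By (6) and Markov's inequality, a proportion at least $0.4$ of the $\eta'\in A_k$ lie in $\Omega_0$ and satisfy $b_k(t,\eta')\le2\beta_k(t,\eta)$. Hence the ball about $h$ of radius $2^{1-k/2}\beta_k(t,\eta)+2d_k(t)$ has $\mu$-measure at least
$$0.4\,(2e)^{-2^k}\ge\exp(-2^{k+2}).$$
In other words,
$$2^{k/2}\rho_{k+2}(\mu,h)\le2\beta_k(t,\eta)+2^{1+k/2}d_k(t).$$
Now (5), (6) and (C) show that $H$ is pregaussian.

*Step 3. The local condition.* Fix $\varepsilon>0$ and put
$$\delta=\varepsilon^{1/2}n^{-1/4},\qquad L=n\delta^2=\varepsilon n^{1/2}.$$
Choose $k$ with $L/2<2^k\le L$. In this step $n$ is large and the constants are absolute. By (5), $2d_k(t)\le\delta$ for all $t$. By Step 2 and Sudakov's minoration, $H$ has a $\delta$-net $\mathcal N\subseteq H$ with $\log|\mathcal N|=o(\delta^{-2})$. In particular, $\log|\mathcal N|\le L$.

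For $\eta,\eta'\in\Omega_0$ define
$$Z_\eta=\sup\{|S_n(h-g)|:g\in\mathcal N,\ h\in H_\eta,\ \|h-g\|\le3\delta\},$$
$$Y_{\eta,\eta'}=\sup_t\sum_{i=1}^n|h_{t,\eta}-h_{t,\eta'}|(X_i).$$
The second supremum is over those $t$ for which $P|h_{t,\eta}-h_{t,\eta'}|\le\delta^2$ and some $g\in\mathcal N$ lies within $3\delta$ of both functions. Empty suprema are 0.

For fixed $g$, the supremum over $h$ in $Z_\eta$ has mean at most $n^{1/2}(e_n(\eta)+3\delta)\le L$, uniformly on $\Omega_0$. Applying (D) and summing over $g$ gives $Ee^{Z_\eta}\le e^{CL}$, and hence $EZ_\eta\le CL$.

The differences $u=h_{t,\eta}-h_{t,\eta'}$ admitted in $Y_{\eta,\eta'}$ satisfy
$$|S_n(u)|\le Z_\eta+Z_{\eta'},\qquad nP|u|\le L,\qquad n\|u\|^2\le2L.$$
Symmetrization and contraction give $n^{1/2}E\sup_u|\nu_n(|u|)|\le CL$. Then (D) gives $Ee^{Y_{\eta,\eta'}}\le e^{CL}$. By Fubini's theorem and Markov's inequality, with probability tending to 1,
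$$U:=\log\Big(\int_{\Omega_0}e^{Z_\eta}\,d\eta+\iint_{\Omega_0^2}e^{Y_{\eta,\eta'}}\,d\eta\,d\eta'\Big)\le CL.\tag{7}$$

Now take $h=h_{t,\eta}\in H$ and $g\in\mathcal N$ with $\|h-g\|\le2\delta$. Let $\pi$ be normalized Haar measure on $A_k\cap\Omega_0$. This set has measure at least $0.9\cdot2^{-L}\ge e^{-L}$, so Jensen's inequality gives
$$\int Z_{\eta'}\,d\pi\le U+L,\qquad\iint Y_{\eta',\eta''}\,d\pi\,d\pi\le U+2L.$$
For $\eta',\eta''\in A_k\cap\Omega_0$ we have $\|h_{t,\eta'}-g\|\le3\delta$ and $P|h_{t,\eta'}-h_{t,\eta''}|\le2d_k(t)^2\le\delta^2$. Thus $t$ is admitted in $Y_{\eta',\eta''}$.

Put $v=w_tI(j_t\notin J_k(t))$. By (6), each sign outside $J_k(t)$ takes either value with $\pi$-probability at least $0.4$. Therefore
$$\iint|h_{t,\eta'}-h_{t,\eta''}|\,d\pi\,d\pi\ge v/2,$$
which gives $\sum_iv(X_i)\le2(U+2L)$. Since $|h-h_{t,\eta'}|\le2v$ on $A_k$,
$$|S_n(h-g)|\le\int Z_{\eta'}\,d\pi+2\sum_iv(X_i)\le5U+9L.$$
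Any two members of $H$ at distance at most $\delta$ lie within $2\delta$ of a common $g\in\mathcal N$. Hence $\sup_{H(\delta)}|S_n|\le10U+18L$. By (7) and (B), $H$ is Donsker. □

The assumption $s>d/2$ enters only through the following encoding.

**LEMMA 3.** *Let $s>d/2$, and let $\Psi$ consist of the restrictions of $B^s(\mathbf R^d)$ to $[-1,1]^d$. There are summable $a_m\ge0$ and maps $\sigma_m:\Psi\to\{-1,1\}$ such that*
$$\|\psi-\psi'\|_\infty^2\le\sum_ma_m^2\big(\sigma_m(\psi)-\sigma_m(\psi')\big)^2.$$

**PROOF.** By [11], for each $l\ge0$ the set $\Psi$ has a partition into at most $\exp(C2^{ld/s})$ sets of uniform diameter at most $2^{-l}$. By the Gilbert–Varshamov bound, these sets can be labeled by strings of $n_l\le C2^{ld/s}$ signs, any two of which differ in at least $n_l/4$ places.

Give each place of the $l$th string the weight $2^{1-l}n_l^{-1/2}$, and concatenate the strings. If $2^{-l}<\|\psi-\psi'\|_\infty\le2^{1-l}$, the $l$th string alone contributes at least $4^{1-l}$ to the sum. The total weight $\sum_l2^{1-l}n_l^{1/2}$ is finite because $d<2s$. □

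**PROOF OF THEOREM 1.** *Sufficiency.* Take a smooth $\chi\ge0$, supported in $(-1,1)^d$, whose integer translates sum to 1. Let $J$ be a coset of $2\mathbf Z^d$ in $\mathbf Z^d$. Write $x=j(x)+u(x)$ with $j(x)\in J$ and $u(x)\in(-1,1]^d$, and put $w(x)=\chi(u(x))$. The $2^d$ functions $w$ obtained in this way sum to 1. It is therefore enough to show that the functions $(w\varphi)\circ f$ form a Donsker class.

For $\eta\in\Omega$, the function $\eta(j(x))w(x)$ is a constant multiple of a member of $\Phi$. So is each coordinate of $w(x)u(x)$. By (2), composing any one of these with $F$ gives a Donsker class. Each set $\{j(x)=j\}$ is a union of unit cubes, so (3) implies the tail hypothesis of Lemma 2. That lemma thus applies with $T=F$, $w_f=w\circ f$ and $j_f=j\circ f$.

For $w,w'\in[0,1]$, $u,u'\in[-1,1]^d$ and $\psi,\psi'\in\Psi$,
$$|w\psi(u)-w'\psi'(u')|\le|w-w'|+d^{1/2}w|u-u'|+w\|\psi-\psi'\|_\infty.$$
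Using Lemma 3 and the triangle inequality, we obtain
$$|w\psi(u)-w'\psi'(u')|^2\le C\Big(|w-w'|^2+|wu-w'u'|^2+\sum_ma_m^2|w\sigma_m(\psi)-w'\sigma_m(\psi')|^2\Big).\tag{8}$$

Let $\varphi_j\in\Psi$ be the restriction of $\varphi(j+\cdot)$. Then $(w\varphi)\circ f=w_f\,\varphi_{j_f}(u\circ f)$. Moreover $w_f\,\sigma_m(\varphi_{j_f})=h_{f,\eta}$ for the signs $\eta(j)=\sigma_m(\varphi_j)$. As $\varphi$ runs through a countable dense set, these functions form a Donsker class by Lemma 2. Adjoin to it the functions $w_f$ and the coordinates of $(wu)\circ f$. Then (8) is the hypothesis of Lemma 1, and sufficiency follows.

*Necessity.* Condition (2) is clear. For (3) we use bump functions, as in [9]. Let $0\le\zeta\le1$ be smooth, equal to 1 on $[-1,0]^d$ and supported in $(-2,1)^d$. Put $\zeta_j=\zeta(\cdot-j)$. If $D$ is a finite subset of a coset of $3\mathbf Z^d$, all the functions $c\sum_{j\in D}\pm\zeta_j$ belong to $\Phi$, and
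$$E\max_{\pm}W\Big(\sum_{j\in D}\pm\zeta_j\circ f\Big)=\Big(\frac2\pi\Big)^{1/2}\sum_{j\in D}\|\zeta_j\circ f\|\ge\Big(\frac2\pi\Big)^{1/2}\sum_{j\in D}P(f\in Q_j)^{1/2}.\tag{9}$$
Since $W$ is bounded on $\Phi\circ F$, this gives $\sup_f\sum_mq_m(f)<\infty$. Hence $q_m(f)\le C/m$.

Now discard those $j$, at most $3^dM$ in number, for which the support of $\zeta_j$ meets one of the $M$ most probable cubes for $f$. If $D$ avoids them, the functions in (9) have norm at most $CM^{-1/2}$. By continuity of $W$,
$$E\sup\{W(g):g\in\Phi\circ F,\ \|g\|\le\delta\}\to0\qquad\text{as }\delta\to0.$$
So (9) gives $\sup_f\sum_{m>3^dM}q_m(f)\to0$. □

We turn to the plane. The lower bound in the next lemma comes from Ajtai, Komlós and Tusnády [1]. The upper bound is the Fourier argument for optimal matching (see [3]), applied to one band of frequencies at a time.

**LEMMA 4.** *There are constants $c_0,C_0>0$ and, for each $\iota=1,2,\dots$, an integer $n_\iota\ge3$, points $u_{\iota,1},\dots,u_{\iota,n_\iota}\in[0,1]^2$, a norm $|\cdot|_\iota$ on $\mathbf R^{n_\iota}$ and a function $b_\iota\ge0$ on $BL_1([0,1]^2)$, with the following properties. Put*
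$$Y_\iota(x,\psi)=(n_\iota\log n_\iota)^{-1/2}\sum_ix_i\psi(u_{\iota,i}),\qquad\psi\in BL_1([0,1]^2).$$
*Then*

(a) *$E\sup_\psi Y_\iota(x,\psi)\ge c_0$ if $x$ is standard Gaussian;*

(b) *$|Y_\iota(x,\psi)|\le|x|_\iota\,b_\iota(\psi)$ for all $x$ and $\psi$;*

(c) *$E|x|_\iota^2\le C_0$ whenever the coordinates of $x$ are orthonormal random variables;*

(d) *$\sum_\iota b_\iota(\psi)^2\le C_0$ for every $\psi$.*

**PROOF.** Let $U_i,U_i'$ be independent and uniform on the square. By [1] and Kantorovich duality, for large $n$,
$$E\sup_\psi\sum_{i\le n}\big(\psi(U_i)-\psi(U_i')\big)\ge c(n\log n)^{1/2}.$$
After symmetrizing and replacing the signs by Gaussian variables, we can fix a realization of the $U_i$ for which (a) holds. Put $n_0=1$, and choose the $n_\iota$ successively, large enough for this and such that $\log n_\iota\ge4^\iota n_{\iota-1}^2$.

Extend $\psi$ by reflection to a function of period 2 in each variable. Its Fourier coefficients satisfy
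$$\sum_{p\in\mathbf Z^2}(1+|p|^2)|\hat\psi(p)|^2\le2.$$
Write $n=n_\iota$ and $m=n_{\iota-1}$. Set $\hat x(p)=\sum_lx_l\exp(\pi i\langle p,u_{\iota,l}\rangle)$ and
$$A^2=\sum_lx_l^2+\sum_{|p|_\infty\le m}|\hat x(p)|^2,\qquad B^2=\sum_{m<|p|_\infty\le n}\frac{|\hat x(p)|^2}{|p|^2},$$
$$a_\iota(\psi)^2=\sum_{m<|p|_\infty\le n}|p|^2|\hat\psi(p)|^2.$$
The $n$th Fejér mean of $\psi$ is uniformly within $Cn^{-1/2}$ of $\psi$. Its multipliers lie in $[0,1]$ and vanish for $|p|_\infty>n$. By the Cauchy–Schwarz inequality,
$$\Big|\sum_lx_l\psi(u_{\iota,l})\Big|\le CA+B\,a_\iota(\psi).$$
This proves (b) with
$$b_\iota^2=a_\iota^2+4^{-\iota},\qquad|x|_\iota^2=C(4^\iota A^2+B^2)/(n\log n).$$
For orthonormal coordinates $E|\hat x(p)|^2=n$, so $EA^2\le10m^2n$ and $EB^2\le Cn\log n$. This gives (c). Finally, (d) holds because the bands are disjoint. □

**PROOF OF THEOREM 2.** *Construction.* We build a tree with finite levels $V_1,V_2,\dots$, where $V_1$ consists of the root. Suppose $V_k$ has been defined. Give each $v\in V_k$ its own index $\iota$ from Lemma 4, not used before, and write $n_v,u_{v,i},Y_v,|\cdot|_v,b_v$ for the corresponding objects.

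By Lemma 4(a), there is a finite set $\Psi_k\subset BL_1([0,1]^2)$ such that, for standard Gaussian $x$,
$$E\max_{\psi\in\Psi_k}Y_v(x,\psi)\ge c_0/2,\qquad v\in V_k.$$
Choose first an integer $N_k$, and then a multiple $M_k$ of $N_k$, so that
$$C_0(|\Psi_k|/N_k)^{1/2}\le c_0/4,\qquad M_k^{-1/2}N_k\sum_{v\in V_k}n_v\le32^{-k}.\tag{10}$$
The children of $v$ are the pairs $(v,\alpha)$, where $\alpha:\{1,\dots,M_k\}\to\{1,\dots,N_k\}$ takes each value equally often. This defines $V_{k+1}$.

For $v\in V_k$, let $\mathcal X_v$ consist of the triples $(v,l,i)$ with $l\le M_k$ and $i\le n_v$. Give each of them the mass
$$p_v=(k^2M_k^2\,n_v\log n_v)^{-1}.$$
Then $P(\mathcal X_v)\le1/M_k$, and by (10) the total mass assigned is less than 1. The space $\mathcal X$ is the union of the $\mathcal X_v$ and one further point, which carries the remaining mass.

Choose unit squares $z_{k,j}+[0,1]^2$, for $k\ge1$ and $j\le N_k$, at distance at least 2 from one another and from the origin. For a child $y=(v,\alpha)$ of $v\in V_k$, define
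$$f_y(v,l,i)=z_{k,\alpha(l)}+u_{v,i},\qquad f_y=0\ \text{ off }\mathcal X_v.$$
Thus $\alpha$ distributes $M_k$ copies of the point set $\{u_{v,i}\}$ evenly among $N_k$ squares. All nodes of one level use the same squares. The class $F$ consists of the sums
$$f=\sum_{k=1}^Kf_{v_{k+1}},$$
where $v_1,\dots,v_{K+1}$ is a finite path from the root. The summands have disjoint supports.

We record one identity. Suppose $\psi\in BL_1(\mathbf R^2)$ and $\psi(0)=0$, and put $\psi_{k,j}=\psi(z_{k,j}+\cdot)$ on $[0,1]^2$. Then $\psi\circ f=\sum_k\psi\circ f_{v_{k+1}}$. Let $\Lambda$ be either $n^{-1/2}S_n$ or $W$, and let $x_{v,l}\in\mathbf R^{n_v}$ have the coordinates $p_v^{-1/2}\Lambda(I_{\{(v,l,i)\}})$. These coordinates are orthonormal, and for $\Lambda=W$ they are all independent and standard Gaussian. By the choice of $p_v$,
$$\Lambda(\psi\circ f_{(v,\alpha)})=\frac1{kM_k}\sum_{l=1}^{M_k}Y_v(x_{v,l},\psi_{k,\alpha(l)}),\qquad v\in V_k.\tag{11}$$

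*Proof of (ii).* In the squares of level $k$, the members of $F$ take altogether at most $N_k\sum_{v\in V_k}n_v$ values. Under any $f$, each of these values has probability at most $1/M_k$. By (10), and counting the origin, the sum in (ii) is at most $1+\sum_k32^{-k}\le2$.

*Proof of (i).* Fix $\varphi\in BL_1(\mathbf R^2)$ and put $\psi=(\varphi-\varphi(0))/2$. For $v\in V_k$, and $y$ ranging over its children, let
$$\xi_y=n^{-1/2}S_n(\psi\circ f_y),\qquad Z_v=\max_y|\xi_y|,\qquad\beta_v^2=\frac1{N_k}\sum_{j=1}^{N_k}b_v(\psi_{k,j})^2.$$
Each $\alpha$ takes all its values equally often. So (11), Lemma 4(b) and the Cauchy–Schwarz inequality give
$$Z_v\le\frac{\beta_v}k\Big(\frac1{M_k}\sum_l|x_{v,l}|_v^2\Big)^{1/2}.$$
By Lemma 4(c) and (d),
$$EZ_v\le C\beta_v/k,\qquad\sum_{v\in V_k}\beta_v^2\le C_0.\tag{12}$$
Also $|\psi\circ f_y|\le I_{\mathcal X_v}$. This and the Efron–Stein inequality yield
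$$E\xi_y^2\le1/M_k,\qquad\operatorname{Var}Z_v\le2/M_k.\tag{13}$$

Call $v\in V_k$ *active* if $\beta_v>2^{-k}$. By (12), at most $C_04^k$ nodes of $V_k$ are active. Call $y\in V_{k+1}$ *exceptional* if $y$, or one of its descendants of level at most $2k$, is active. At most $C16^k$ nodes of $V_{k+1}$ are exceptional. Both notions depend on $\varphi$ but not on the sample.

Consider a path, and those levels $k\ge k_0$ at which $v_k$ is active and $v_{k+1}$ is not exceptional. After such a level the path has no active node up to level $2k$. These levels therefore at least double from one to the next, and their reciprocals sum to at most $2/k_0$. The inactive nodes satisfy $EZ_{v_k}\le C2^{-k}$. So by (12), along every path,
$$\sum_{\substack{k\ge k_0\\ v_{k+1}\text{ not exceptional}}}EZ_{v_k}\le C/k_0.$$
It follows that, simultaneously for all paths,
$$\sum_{k\ge k_0}|\xi_{v_{k+1}}|\le\frac C{k_0}+\sum_{k\ge k_0}\Big(\sum_{v\in V_k}|Z_v-EZ_v|+\sum_{\substack{y\in V_{k+1}\\ \text{exceptional}}}|\xi_y|\Big).$$
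By (13) and (10), the $k$th term on the right has mean at most $C(|V_k|+16^k)M_k^{-1/2}\le C2^{-k}$. Hence
$$\sup_nE\sup_{\text{paths}}\Big|\sum_{k\ge k_0}\xi_{v_{k+1}}\Big|\le\frac C{k_0},\tag{14}$$
with $C$ independent of $\varphi$.

Partition $\psi\circ F$ according to the part of the path up to level $k_0$. This partition is finite. By (14) and symmetrization, the largest oscillation of $\nu_n$ on its cells has mean at most $C/k_0$. Thus $\nu_n$ is asymptotically tight ([19], Theorem 1.5.6), so $\psi\circ F$ and $\varphi\circ F$ are Donsker. The case $k_0=1$ of (14) gives the uniform bound in (i).

*Proof of (iii).* Take $\Lambda=W$. We now let both $\varphi$ and the path depend on $W$.

For $v\in V_k$ and $l\le M_k$, choose a maximizer of $Y_v(x_{v,l},\cdot)$ over $\Psi_k$, and call the maximum $m_l$. Then $Em_l\ge c_0/2$, and $Em_l^2\le C_0^2$ by Lemma 4. Order the indices $l$ so that equal maximizers are consecutive, and cut the list into $N_k$ blocks of equal length. This defines a map $\alpha_v$.

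If all indices of the $j$th block have the same maximizer, let $\psi_{v,j}$ be that function. Otherwise let $\psi_{v,j}=0$. The second case occurs for at most $|\Psi_k|$ blocks. Therefore
$$\Gamma_v:=\frac1{M_k}\sum_lY_v(x_{v,l},\psi_{v,\alpha_v(l)})\ge\frac1{M_k}\sum_lm_l-\Big(\frac{|\Psi_k|}{N_k}\Big)^{1/2}\Big(\frac1{M_k}\sum_lm_l^2\Big)^{1/2}.$$
By (10), $E\Gamma_v\ge c_0/4$.

Follow the random path $v_{k+1}=(v_k,\alpha_{v_k})$ for $K$ steps, and let $f$ be the corresponding member of $F$. The node $v_k$ is determined by the Gaussian variables of levels below $k$, so $E\Gamma_{v_k}\ge c_0/4$.

For $k\le K$, prescribe $\varphi(z_{k,j}+\cdot)=\psi_{v_k,j}$ on $[0,1]^2$, and put $\varphi(0)=0$. Because the squares are separated, these prescriptions extend to a member of $BL_1(\mathbf R^2)$. By (11),
$$W(\varphi\circ f)=\sum_{k\le K}\Gamma_{v_k}/k.$$
Only finitely many pairs $(\varphi,f)$ can arise for a given $K$. Thus $BL_1(\mathbf R^2)\circ F$ has a finite subset on which the maximum of $W$ has mean at least $(c_0/4)\log K$. As $K$ is arbitrary, the class is not pregaussian.

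On each of these finite subsets, $\nu_n(g)$ converges jointly in law to $W(g)-W(1)Pg$, and $|Pg|\le1$. Fatou's lemma gives the last assertion of (iii). □

**PROOF OF THEOREM 3.** A countable dense set of directions gives a subclass of $\mathcal R$ that is dense for bounded pointwise convergence. Also, (3) holds over all directions if it holds over every countable set of them. So the first assertion follows from Theorem 1 once (2) is checked.

If $|\theta-\theta'|\le\delta<1/2$, then
$$|\varphi(\langle\theta,x\rangle)-\varphi(\langle\theta',x\rangle)|\le\min(2,\delta|x|).$$
The right side has $L_2(P)$ norm at most
$$\delta^{1/2}+2P(|x|>\delta^{-1/2})^{1/2}\le C(\log1/\delta)^{-p/2}.$$
For fixed $\varphi$, the logarithm of the $\varepsilon$-bracketing number is therefore $O(\varepsilon^{-2/p})$. Its square root is integrable at 0, and Ossiander's theorem ([19], Section 2.5.2) gives (2).

For the example we use a theorem of Talagrand [16] (see also [10]). There is a compact planar set whose projection has length $a>0$ on one line through the origin and length 0 on every other. We may place it in the unit disc.

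Choose disjoint, symmetric, nonempty open subsets $O_k$ of the unit circle. Let $K_k$ be a rotated copy of Talagrand's set whose distinguished direction $\theta_k$ lies in $O_k$. The length of the closed $\delta$-neighborhood of $\langle\theta,K_k\rangle$ is upper semicontinuous in $\theta$, and for $\theta\notin O_k$ it decreases to 0 with $\delta$. By Dini's theorem the convergence is uniform off $O_k$. Hence there is $L_k\ge4^k$ such that $\langle\theta,L_kK_k\rangle$ meets at most $4^{-k}L_k$ of the intervals $Q_j$ whenever $\theta\notin O_k$.

On the other hand, $\langle\theta_k,L_kK_k\rangle$ meets at least $aL_k$ of these intervals. Choose one point of $L_kK_k$ over each interval that it meets, and spread the mass $k/L_k$ evenly on the chosen points. Do this for every $k\ge1$, and put the remaining mass at the origin.

The resulting law has a moment of each order $\gamma\in(0,1)$, because $\sum_kkL_k^{\gamma-1}<\infty$. For $\theta\notin O_k$, the Cauchy–Schwarz inequality shows that the $k$th group of points contributes at most $(k4^{-k})^{1/2}$ to the series (1). Each $\theta$ lies in at most one $O_k$, and each group is finite, so (1) holds in every direction. In the direction $\theta_k$, however, the series is at least $(ak)^{1/2}$. By (9), $W$ is unbounded on $\mathcal R$. □

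## References

[1] AJTAI, M., KOMLÓS, J. and TUSNÁDY, G. (1984). On optimal matchings. *Combinatorica* **4** 259–264.

[2] ARCONES, M. A. (1994). The central limit theorem for $U$-processes indexed by Hölder's functions. *Statist. Probab. Lett.* **20** 57–62.

[3] BOBKOV, S. G. and LEDOUX, M. (2021). A simple Fourier analytic proof of the AKT optimal matching theorem. *Ann. Appl. Probab.* **31** 2567–2584.

[4] BOEDIHARDJO, M. T. (2024). Sharp bounds for max-sliced Wasserstein distances. arXiv:2403.00666.

[5] BOUSQUET, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

[6] CHU, Y. and RAGINSKY, M. (2023). A chain rule for the expected suprema of Bernoulli processes. arXiv:2304.14474.

[7] DUDLEY, R. M. (1999). *Uniform Central Limit Theorems*. Cambridge Univ. Press.

[8] GINÉ, E. and ZINN, J. (1984). Some limit theorems for empirical processes. *Ann. Probab.* **12** 929–989.

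[9] GINÉ, E. and ZINN, J. (1986). Empirical processes indexed by Lipschitz functions. *Ann. Probab.* **14** 1329–1338.

[10] HANSEN, W. (2008). Littlewood's one circle problem, revisited. *Expo. Math.* **26** 365–374.

[11] KOLMOGOROV, A. N. and TIKHOMIROV, V. M. (1961). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. *Amer. Math. Soc. Transl.* (2) **17** 277–364.

[12] LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

[13] MAURER, A. (2014). A chain rule for the expected suprema of Gaussian processes. In *Algorithmic Learning Theory* 245–259. Springer, Cham.

[14] MAURER, A. (2016). A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory* 3–17. Springer, Cham.

[15] STRASSEN, V. and DUDLEY, R. M. (1969). The central limit theorem and $\varepsilon$-entropy. *Lecture Notes in Math.* **89** 224–231. Springer, New York.

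[16] TALAGRAND, M. (1980). Sur la mesure de la projection d'un compact et certaines familles de cercles. *Bull. Sci. Math.* **104** 225–231.

[17] TALAGRAND, M. (1987). Regularity of Gaussian processes. *Acta Math.* **159** 99–149.

[18] VAN DER VAART, A. W. (1996). New Donsker classes. *Ann. Probab.* **24** 2128–2140.

[19] VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
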